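# Slowly Perturbed Pricing: A Total Variation Criterion for Linear Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walton and Zhang obtain $O(\sqrt T\log T)$ regret by adding independent perturbations of size $t^{-1/4}$ to certainty equivalent prices. We ask which other preset perturbations work, for one product with linear demand and bounded i.i.d. noise whose support contains a neighborhood of zero. Suppose the perturbation tends to zero and is not square summable. If its total variation is finite, then with positive probability the least squares feedback cancels it and regret is linear, however slowly it decays. If it decays polynomially and its positive and negative parts have polynomially growing sums of squares, then infinite total variation gives sublinear regret almost surely. At size $t^{-1/4}$, excitation on every window of length of order $t^\gamma$ guarantees $O(\sqrt T\log T)$ regret if and only if $\gamma\le 3/4$.

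## 1 Introduction

A seller who does not know how demand responds to price must learn this from her own sales. The simplest procedure is to fit a demand curve and charge the price that is best for the fitted curve. This certainty equivalent rule can stop varying its price too early, and then it never finds the optimum.

Walton and Zhang (2020) showed that a small change repairs the rule. They add $t^{-1/4}u_t$ to the price at time $t$, where the $u_t$ are i.i.d., and obtain $O(\sqrt T\log T)$ regret almost surely. They note that the perturbations can be fixed before selling begins, and they propose studying dependent perturbations such as quasi-Monte Carlo sequences. Dependence also arises for practical reasons. A discount may be scheduled for a week or a season while the underlying price continues to be re-optimized.

Price experiments are usually measured by their sum of squares. One might therefore expect any preset sequence of the right size and spread to work. We show that this is false. The fitted price reacts to the data, and it can move against the perturbation so closely that the posted price stops varying. The quantity that governs this cancellation is the total variation of the perturbation.

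### 1.1 Overview

We summarize the setting and results here. Precise statements are in Sections 3 and 4.

**Model.** Demand at price $p_t$ is $y_t=a-bp_t+\varepsilon_t$, with $a$ and $b$ unknown. The noise is i.i.d., bounded and centered, and its support contains a neighborhood of zero. This is the case of the Walton–Zhang model with one product, a constant context and the identity link.

**Pricing.** The seller computes the least squares fit and its revenue-maximizing price $\hat p_t$. She then posts $p_{t+1}=\hat p_t+\delta_{t+1}$, where the sequence $\delta_t\to0$ is fixed in advance. Its total variation is
$$\mathrm{TV}(\delta)=\sum_t|\delta_{t+1}-\delta_t|.$$

**Results.** Suppose $\sum_t\delta_t^2=\infty$ and $\mathrm{TV}(\delta)<\infty$. Theorem 1 shows that, with positive probability, the price converges to a wrong value and regret is linear. Theorem 2 is a converse for perturbations that decay polynomially and whose positive and negative parts have polynomially growing sums of squares. For these, $\mathrm{TV}(\delta)=\infty$ gives sublinear regret almost surely. Theorem 3 finds the longest time scale of variation that still guarantees the Walton–Zhang rate. For example,
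$$\delta_t=t^{-1/4}(-1)^{\lfloor t^{1/4}\rfloor}\quad\text{gives regret }O(\sqrt T\log T)\text{ almost surely,}$$
$$\delta_t=t^{-1/4}(-1)^{\lfloor t^{1/5}\rfloor}\quad\text{gives linear regret with positive probability.}$$
These two sequences have the same magnitude at every time, and each is positive half of the time.

### 1.2 Contributions

Theorem 1 limits how far the independence assumption of Walton and Zhang can be relaxed. The failure occurs in the interior of the price range, so it is not caused by the price bounds. Slower decay does not prevent it. Theorems 2 and 3 show that this limit is sharp in our model. They also show that the standard quasi-Monte Carlo sequences are safe there.

The proofs rest on an exact recursion for the gap between the posted price and the sales-weighted average of past prices. The perturbation enters this recursion only through its increments. We construct one potential function that traps the gap when the increments are summable, and another that forces it out when they are not. The regret rate comes from counting upcrossings of the estimated slope. This count replaces the independence of the perturbations.

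## 2 Related Work

We review work on incomplete learning, on price perturbations, and on excitation under feedback.

**Incomplete Learning.** Lai and Robbins (1982) showed that iterated least squares control can stick at a boundary with positive probability. Den Boer and Zwart (2014) proved this for pricing, and Keskin and Zeevi (2018) studied such failures more broadly.

The closest work to Theorem 1 is that of Kaji, Kandori and Yamamoto (2026a,b). In a Gaussian linear model they show that wrong interior beliefs can persist, and that complete learning generically has probability zero under smooth decision rules. They identify multiplicative dynamics for the gap between the current and average action, and the same mechanism appears in our Lemma 1. Their results extend to policies that differ from a smooth rule by $O((1/t+|\text{gap}|)^2)$. Our perturbations lie far outside this tolerance, since they may decay arbitrarily slowly. On the other hand, we prove failure only with positive probability.

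**Price Perturbations.** Random perturbation of prices was proposed by Lobo and Boyd (2003). Nambiar, Simchi-Levi and Wang (2019), Walton and Zhang (2020) and Wu and Zeevi (2026) analyze independent perturbations. The deterministic schemes that we know of prevent cancellation by design. Den Boer and Zwart (2014) and Keskin and Zeevi (2014) force dispersion in the posted price itself. Besbes and Zeevi (2015) and Khezeli and Bitar (2016) apply an offset while the estimate is held fixed. We know of no earlier necessary and sufficient condition on a preset perturbation that is added to a continually updated price.

**Excitation under Feedback.** It is an old observation in adaptive control that feedback may cancel a deterministic excitation signal but not an unpredictable one (Moore, 1987). Here the feedback is fixed and is not designed to cancel anything, and we determine which signals it can cancel.

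Lai and Wei (1982) proved that least squares is consistent when the smallest eigenvalue of the design grows faster than the logarithm of the largest. Divergence of the smallest eigenvalue alone is not enough (Lai and Robbins, 1981), so Theorem 2 needs a separate consistency argument. Our recursion is a time-varying relative of the random difference equations of Kesten (1973), although we use no results from that theory.

## 3 Problem Formulation

We now specify the demand model, the policy and the assumptions.

### 3.1 Model and assumptions

*Demand.* At time $t$ the seller posts a price $p_t$ and observes
$$y_t=a-bp_t+\varepsilon_t,\qquad a,b>0.$$
Expected revenue $p(a-bp)$ is maximized at $p^\star=a/(2b)$. The seller optimizes over an interval $[p_l,p_h]$. We assume A1 throughout. Assumption A2 is needed only for lower bounds.

- **A1.** We have $0<p_l<p^\star<p_h<a/b$. The $\varepsilon_t$ are i.i.d. with mean zero, variance $\sigma^2>0$ and $|\varepsilon_t|\le K$.
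- **A2.** The support of $\varepsilon_t$ contains $[-\epsilon_0,\epsilon_0]$ for some $\epsilon_0>0$.

*Regret.* We define
$$\mathcal Rg(T)=\sum_{t=1}^T\big[p^\star(a-bp^\star)-p_t(a-bp_t)\big]=b\sum_{t=1}^T(p_t-p^\star)^2.$$
Using realized revenues changes this by $O(\sqrt{T\log T})$ almost surely, which affects none of our conclusions.

### 3.2 Pricing with a Preset Perturbation

Fix distinct prices $p_1,p_2\in[p_l,p_h]$ and a deterministic sequence $(\delta_t)_{t\ge3}$. We always assume that $\delta_t\to0$. For $t\ge2$, let $(\hat a_t,\hat b_t)$ be the least squares estimate from the first $t$ observations. Let $\hat p_t$ be the largest maximizer of $p(\hat a_t-\hat b_tp)$ on $[p_l,p_h]$. The next price is
$$p_{t+1}=\hat p_t+\delta_{t+1}.\tag{1}$$
As in Walton and Zhang (2020), the perturbed price is not truncated. A random perturbation that is independent of the noise is covered by conditioning on it.

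Write $\delta_t^+$ and $\delta_t^-$ for the positive and negative parts of $\delta_t$. Our converse uses the following condition.

- **A3.** There is $\nu>0$ such that, for all large $t$,
$$|\delta_t|\le t^{-\nu},\qquad \sum_{s=3}^t(\delta_s^+)^2\ge t^\nu,\qquad \sum_{s=3}^t(\delta_s^-)^2\ge t^\nu.$$

For $\gamma\in(0,1)$, we call a bounded sequence $(u_t)$ *exciting at scale $\gamma$* if there are $A,c_0>0$ such that, for all large $t$,
$$\min_{x\in\mathbb R}\sum_{t<s\le t+At^\gamma}(u_s-x)^2\ge c_0t^\gamma.$$
This is the usual persistent excitation condition, with windows that are allowed to grow.

## 4 Main Results

Let $\lambda_{\min}(t)$ be the smallest eigenvalue of the design matrix $\sum_{s\le t}(1,p_s)^\top(1,p_s)$. The three theorems below are proved in Appendix A.

**Theorem 1.** *Assume A1 and A2. Suppose that $\delta_t\to0$, $\sum_t\delta_t^2=\infty$ and $\mathrm{TV}(\delta)<\infty$. Then, with positive probability, $\sup_t\lambda_{\min}(t)<\infty$ and $p_t$ converges to a limit $p_\infty\in(p_l,p_h)\setminus\{p^\star\}$. On this event,*
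$$\mathcal Rg(T)/T\to b(p_\infty-p^\star)^2>0.$$

**Theorem 2.** *Assume A1 and A3. If $\mathrm{TV}(\delta)=\infty$ then, with probability 1, $(\hat a_t,\hat b_t)\to(a,b)$ and $\mathcal Rg(T)=o(T)$.*

Thus, under A1–A3, regret is almost surely sublinear if and only if $\mathrm{TV}(\delta)=\infty$. The next result concerns the rate.

**Theorem 3.** *Assume A1. Let $\delta_t=t^{-\eta}u_t$ with $\eta\in(0,1/2)$, and let $\gamma\in(0,1)$.*

*(i) If $\gamma\le1-\eta$ and $(u_t)$ is exciting at scale $\gamma$ then, with probability 1,*
$$\mathcal Rg(T)=O\big(T^{1-2\eta}+T^{2\eta}\log T\big).$$
*For $\eta=1/4$ and $\gamma\le3/4$, this is $O(\sqrt T\log T)$.*

*(ii) If $\gamma>1-\eta$ and A2 holds, then $u_t=(-1)^{\lfloor t^{1-\gamma}\rfloor}$ is exciting at scale $\gamma$ and gives linear regret with positive probability.*

The bound in (i) is the one that Walton and Zhang obtain for i.i.d. perturbations. It holds up to and including the critical scale. Beyond that scale, even sublinear regret is no longer guaranteed.

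### 4.1 Additional Notation

Let $\mathcal F_t=\sigma(\varepsilon_1,\dots,\varepsilon_t)$. The letters $c,C$ denote positive deterministic constants that may change between lines. They may depend on the model, the initial prices and the sequence $\delta$. All prices and sales are bounded by such a constant.

Write $\bar p_t,\bar y_t,\bar\varepsilon_t$ for averages up to time $t$, and set
$$J_t=\sum_{s\le t}(p_s-\bar p_t)^2,\qquad d_t=p_{t+1}-\bar p_t,\qquad w_t=\frac t{t+1},\qquad \Delta_t=\delta_{t+2}-\delta_{t+1}.$$
We have $J_t\ge J_2>0$. The design matrix has determinant $tJ_t$ and largest eigenvalue between $t$ and $Ct$. Hence $cJ_t\le\lambda_{\min}(t)\le J_t$.

The estimates satisfy $\hat b_tJ_t=-\sum_{s\le t}(p_s-\bar p_t)y_s$ and $\hat a_t=\bar y_t+\hat b_t\bar p_t$. The prediction error is
$$e_{t+1}=y_{t+1}-\hat a_t+\hat b_tp_{t+1}=\varepsilon_{t+1}-\bar\varepsilon_t+(\hat b_t-b)d_t.$$
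The standard least squares updates are
$$\begin{aligned}\bar p_{t+1}&=\bar p_t+\frac{d_t}{t+1},&\bar y_{t+1}&=\bar y_t+\frac{e_{t+1}-\hat b_td_t}{t+1},\\ J_{t+1}&=J_t+w_td_t^2,&\hat b_{t+1}&=\hat b_t-\frac{w_td_te_{t+1}}{J_{t+1}}.\end{aligned}\tag{2}$$
For any number $\beta$, they give
$$J_{t+1}(\hat b_{t+1}-\beta)-J_t(\hat b_t-\beta)=w_td_t\big((b-\beta)d_t-\varepsilon_{t+1}+\bar\varepsilon_t\big).\tag{3}$$
By Cauchy–Schwarz they also give
$$|\bar p_m-\bar p_n|^2\le\frac1n\sum_{n\le t<m}d_t^2.\tag{4}$$

When $\hat b_t>0$, let $\tilde p_t=\hat a_t/(2\hat b_t)=(\bar p_t+\bar y_t/\hat b_t)/2$ be the unconstrained optimal price. When $\bar y_t>0$, define the sales-weighted average price and the *gap* by
$$q_t=\frac{\sum_{s\le t}p_sy_s}{\sum_{s\le t}y_s},\qquad D_t=p_{t+1}-q_t=d_t+\frac{\hat b_tJ_t}{t\bar y_t}.\tag{5}$$

### 4.2 Key Additional Results

The results in this subsection are proved in Appendix B. The first is algebraic and holds for any sequence of sales.

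**Lemma 1.** *If $\bar y_t,\bar y_{t+1},\hat b_t,\hat b_{t+1}>0$, then*
$$\tilde p_{t+1}-\tilde p_t=\frac{w_t\bar y_te_{t+1}}{2\hat b_t\hat b_{t+1}J_{t+1}}\,D_t.\tag{6}$$
*If also $\tilde p_t,\tilde p_{t+1}\in[p_l,p_h]$, then*
$$D_{t+1}=\left(1+\frac{w_t\bar y_te_{t+1}}{2\hat b_t\hat b_{t+1}J_{t+1}}-\frac{y_{t+1}}{(t+1)\bar y_{t+1}}\right)D_t+\Delta_t.\tag{7}$$

We next linearize (7) at times when little information has been collected. For $M\ge1$ and $r\in(0,1]$, call a time $t$ *$(M,r)$-regular* if
$$J_t\le M,\qquad p_l+r\le\bar p_t\le p_h-r,\qquad|\bar\varepsilon_t|\le t^{-2/5}.$$

**Lemma 2.** *There is a constant $C_0\ge1$, independent of $M$ and $r$, with the following property. Suppose that*
$$n\ge C_0(M/r)^2\qquad\text{and}\qquad\sup_{s>n}|\delta_s|\le r/C_0.\tag{8}$$
*Then at every $(M,r)$-regular time $t\ge n$ we have $|D_t|,|D_{t+1}|\le C_0$ and*
$$|d_t|\le2|D_t|+C_0M/t,\qquad|D_t|\le2|d_t|+C_0M/t.\tag{9}$$
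*Moreover,*
$$D_{t+1}=(1+\kappa_t\varepsilon_{t+1})D_t+\Delta_t+R_{t+1},\qquad|R_{t+1}|\le C_0r^{-2}\big(D_t^2+t^{-2/5}|D_t|\big),\tag{10}$$
*where $\kappa_t$ is $\mathcal F_t$-measurable and $1/(C_0J_t)\le\kappa_t\le C_0/J_t$.*

Equation (10) suggests why total variation matters. Informally, each increment $\Delta_t$ opens a gap, which is then multiplied by factors of mean one. Such a product usually dies out, but it grows to order one with probability of order $|\Delta_t|$. The next two propositions make the two sides of this picture rigorous.

**Proposition 1.** *Suppose $\mathrm{TV}(\delta)<\infty$, and put $J_*=2C_0K$. For every $M\ge1$ and $r\in(0,1]$ there are $n_0$ and $x_1>0$ such that the following holds for $n\ge n_0$. On the event*
$$J_*\le J_n\le M-1,\quad p_l+2r\le\bar p_n\le p_h-2r,\quad|\bar\varepsilon_n|\le\tfrac12n^{-2/5},\quad|D_n|\le x_1,\tag{11}$$
*we have $\mathbb P\big(\sum_{t\ge n}d_t^2\le1\mid\mathcal F_n\big)\ge1/2$.*

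**Proposition 2.** *There is a constant $C_1$, independent of $M$ and $r$, with the following property. Suppose that (8) holds and $n\ge(2M/r)^{C_1}$. Let $\tau\le\infty$ be the first time $t\ge n$ that is not $(M,r)$-regular. Then*
$$\mathbb E\sum_{n\le t<\tau}\big(|\Delta_t|+t^{-2/5}|d_t|\big)\le(2M/r)^{C_1}.$$

Our last proposition recovers the eigenvalue bound of Walton and Zhang in this model, without independence.

**Proposition 3.** *Under the hypotheses of Theorem 3(i), $\liminf_t J_t/t^{1-2\eta}>0$ almost surely.*

We also use Theorem 1 of Lai and Wei (1982). For our bounded regressors and noise, it states that if $\lambda_{\min}(t)/\log t\to\infty$ almost surely, then almost surely
$$(\hat a_t-a)^2+(\hat b_t-b)^2=O\big(\log t/\lambda_{\min}(t)\big).\tag{12}$$

## 5 Examples

In this section we assume A1 and A2.

*Quasi-Monte Carlo perturbations.* A bounded sequence with $\inf_t|u_{t+1}-u_t|>0$ is exciting at every scale. This covers alternating signs, the base-two van der Corput sequence, and the sequences $t\vartheta \bmod 1$ with $\vartheta$ irrational. With $\eta=1/4$, each gives $O(\sqrt T\log T)$ regret almost surely.

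*Scheduled markups and discounts.* Let $\delta_t=t^{-\eta}u_t$ with $\eta\in(0,1/2)$ and $u_t\in\{-1,1\}$, where each sign has positive lower density. Then A3 holds. If the sign changes at times $t_1<t_2<\cdots$, then regret is almost surely sublinear if and only if
$$\sum_jt_j^{-\eta}=\infty.$$
Multiplying the whole schedule by one fair random sign makes every $u_t$ uniform on $\{-1,1\}$. The failure can therefore occur with exactly the magnitudes and marginal laws proposed by Walton and Zhang.

*Large and small perturbations.* The sequence $\delta_t=1/\log t$ has a nearly linear sum of squares, yet Theorem 1 applies to it. In the other direction, add the square summable term $(-1)^t/t$ to the failing sequence $t^{-1/4}(-1)^{\lfloor t^{1/5}\rfloor}$. The total variation becomes infinite, and Theorem 2 gives sublinear regret almost surely.

## 6 Discussion, Conclusions and Future Directions

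For one product with linear demand, perturbed pricing does not need randomness. Among vanishing perturbations that are not square summable, it does need infinite total variation. At size $t^{-1/4}$, alternating markups and discounts may each be held for order $t^{3/4}$ periods with no loss in the regret bound, and no larger exponent is possible.

Several questions remain. We do not estimate the probability of failure in Theorem 1, and Theorem 2 gives no rate. The lower bound restricts any extension of the general Walton–Zhang theorem, because our model is a special case of theirs. Our upper bounds, however, do not cover varying contexts, several products or nonlinear links. Finally, Proposition 1 uses bounded noise to keep the multiplier in (10) positive. The exact criterion may differ for unbounded noise.

## Appendix A: Proofs of Main Results

### A.1 Proof of Theorem 1

We construct a finite noise sequence that leads to the event (11), with average price away from $p^\star$.

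For $z$ near $p^\star$, put $b'=(a-bz)/z$ and $a'=2b'z$. The line $a'-b'p$ has optimal price $z$ and meets the true demand line at $z$. As $z\to p^\star$, we have $(a',b')\to(a,b)$. Fix $z\ne p^\star$ in $(p_l,p_h)$ so that the two lines differ by at most $\epsilon_0/2$ over the bounded range of possible prices. Fix $r\in(0,1]$ with
$$[z-4r,z+4r]\subset(p_l,p_h)\setminus\{p^\star\}.$$

*Step 1: sales on the wrong line.* Let $y_t=a'-b'p_t$ for $t\le N$. Then $(\hat a_t,\hat b_t)=(a',b')$ and $p_{t+1}=z+\delta_{t+1}$ for $2\le t\le N$. As $N\to\infty$,
$$\bar p_N\to z,\qquad\bar y_N\to b'z,\qquad J_N/N\to0,\qquad D_N\to0.$$
For each fixed $m$ we have $\liminf_NJ_N\ge\sum_{s=3}^m\delta_s^2$, so $J_N\to\infty$. Since the total variation is finite,
$$v_N:=|D_N|+\sum_{t\ge N}|\Delta_t|\to0.$$
In the rest of this proof, $o(\cdot)$ refers to $N\to\infty$, uniformly over all other time indices.

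*Step 2: sales that cancel the perturbation.* For $t\ge N$, choose $y_{t+1}$ so that $e_{t+1}=-|D_t|$. Fix a small $\zeta>0$ such that every triple within $2\zeta$ of $(z,b'z,b')$ has positive coordinates and, read as $(\bar p,\bar y,\hat b)$, gives $\tilde p\in(p_l,p_h)$. We claim that, for large $N$ and all $t\ge N$,
$$\|(\bar p_t,\bar y_t,\hat b_t)-(z,b'z,b')\|_\infty\le\zeta,\qquad J_t\le2J_N,\qquad|D_t|\le v_N.\tag{13}$$

This holds at $t=N$. Suppose it holds for $N\le t\le m$. For these $t$, (5) gives $|d_t|\le|D_t|+CJ_N/t=o(1)$. By (2), the triple at time $t+1$ is within $2\zeta$ of $(z,b'z,b')$, and $J_{t+1}\le3J_N$. Also $y_{t+1}=\bar y_t-\hat b_td_t-|D_t|>0$. Thus (7) applies, and its multiplier lies in $[0,1-c|D_t|/J_N]$. Hence
$$|D_{t+1}|\le|D_t|-cD_t^2/J_N+|\Delta_t|.$$
Summing gives $|D_{m+1}|\le v_N$ and
$$\sum_{t=N}^mD_t^2\le Cv_NJ_N=o(J_N),\qquad\sum_{t=N}^md_t^2\le o(J_N)+CJ_N^2/N=o(J_N).$$
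By (2) and Cauchy–Schwarz, it follows that $J_{m+1}\le2J_N$ and
$$|\hat b_{m+1}-b'|\le\frac1{J_N}\sum_{t=N}^m|d_tD_t|=o(1),$$
$$|\bar p_{m+1}-\bar p_N|+|\bar y_{m+1}-\bar y_N|\le C\sqrt{J_N/N}=o(1).$$
This proves (13).

The same estimates show that $(\bar p_t,\bar y_t,\hat b_t)=(z,b'z,b')+o(1)$ for $t\ge N$, and that $y_t=a'-b'p_t+o(1)$ for all $t$. For each fixed large $N$ we have $\sum_tD_t^2<\infty$, so $D_t\to0$ as $t\to\infty$.

*Step 3: centering the noise.* For $n\ge N$, let $\lambda_n=(a-b\bar p_n)/\bar y_n=1+o(1)$. Multiply $y_1,\dots,y_n$ by $\lambda_n$. This multiplies every fitted line up to time $n$ by $\lambda_n$. It therefore leaves $p_1,\dots,p_{n+1}$, $J_n$ and $D_n$ unchanged. The rescaled sales correspond to the noise values
$$\varepsilon_t=\lambda_ny_t-a+bp_t,\qquad t\le n.$$
These have average exactly zero. For large $N$ they all lie in $[-\epsilon_0,\epsilon_0]$.

Fix such an $N$, large enough also that $J_N>J_*$ and $|\bar p_t-z|<r$ for all $t\ge N$. Put $M=2J_N+2$, and take $n_0,x_1$ from Proposition 1. Choose $n\ge\max(N,n_0,r^{-2})$ with $|D_n|<x_1$. The constructed noise vector then satisfies (11) with strict inequalities.

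*Step 4: positive probability.* Along this path every $\hat b_t$ is positive and $\bar y_n>0$. The quantities in (11) are therefore continuous functions of the noise near the constructed vector. By A2, every neighborhood of that vector has positive probability. So, with positive probability, (11) holds and $|\bar p_n-z|<r$.

By Proposition 1, with positive probability we also have $\sum_{t\ge n}d_t^2\le1$. On this event $J_t$ is bounded and $d_t\to0$. By (4), $\bar p_t$ converges to a limit $p_\infty$ with $|p_\infty-\bar p_n|\le r$. Hence $p_t\to p_\infty$ and $|p_\infty-z|\le2r$, which proves the theorem. ∎

### A.2 Proof of Theorem 2

For a large integer $j$, put
$$M=2^j,\qquad m=\lceil(5M)^{1/\nu}\rceil,\qquad r=m^{-1/2},\qquad n=n_j=\lceil e^{\sqrt M}\rceil.$$
For large $j$ we have $m\le n$, and A3 shows that the hypotheses of Proposition 2 hold. Let $\tau_j$ be the stopping time in that proposition. Then
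$$\mathbb E\sum_{n_j\le t<\tau_j}\big(|\Delta_t|+t^{-2/5}|d_t|\big)\le M^C.\tag{14}$$

*Step 1: the average price avoids the bounds.* Suppose that $t\ge n$, $J_t\le M$ and $\bar p_t>p_h-r$. For $3\le s\le m$ we have $p_s\le p_h+\delta_s$, so $\delta_s^-\le|p_s-\bar p_t|+r$. Then A3 gives
$$5M\le\sum_{s=3}^m(\delta_s^-)^2\le2J_t+2mr^2\le2M+2,$$
which is false. The lower price bound is treated in the same way.

By the law of the iterated logarithm, $|\bar\varepsilon_t|\le t^{-9/20}$ for all large $t$, almost surely. Therefore, almost surely, for all large $j$,
$$\tau_j=\inf\{t\ge n_j:J_t>2^j\}.\tag{15}$$

*Step 2: information diverges.* Since $\sum_t|\Delta_t|=\infty$, (14) forces $\mathbb P(\tau_j=\infty)=0$ for every large $j$. By (15), $J_t\to\infty$ almost surely.

*Step 3: consistency.* Summing (3) with $\beta=b$ gives
$$J_t(\hat b_t-b)=J_2(\hat b_2-b)-\sum_{2\le s<t}w_sd_s\varepsilon_{s+1}+\sum_{2\le s<t}w_sd_s\bar\varepsilon_s.$$
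The first sum is a martingale whose predictable variation is of order $J_t$. It is $o(J_t)$ by the martingale strong law (Williams, 1991, §12.14).

For the second sum, choose $j$ with $M/2<J_t\le M$ and split at $s=n_j$. The law of the iterated logarithm gives $\sum_{s<n_j}\bar\varepsilon_s^2=O(\sqrt M\log M)$. Also $\sum_{s<t}d_s^2\le2M$. By Cauchy–Schwarz, the terms with $s<n_j$ contribute
$$O\big(M^{3/4}\sqrt{\log M}\big)=o(J_t).$$
For large $j$, (15) shows that the remaining terms have $s<\tau_j$. Their sum is bounded in absolute value by
$$B_j=n_j^{-1/20}\sum_{n_j\le s<\tau_j}s^{-2/5}|d_s|.$$
By (14), the expectations $\mathbb EB_j$ are summable over large $j$. Hence $B_j\to0$ almost surely.

We conclude that $\hat b_t\to b$. Then $\hat a_t=a+\bar\varepsilon_t+(\hat b_t-b)\bar p_t\to a$. So $p_t\to p^\star$ and $\mathcal Rg(T)=o(T)$. ∎

### A.3 Proof of Theorem 3

(i) By Proposition 3 and (12), the squared estimation error is $O(t^{2\eta-1}\log t)$ almost surely. Near $(a,b)$, the price $\hat p_t=\hat a_t/(2\hat b_t)$ is a Lipschitz function of the estimates. Hence
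$$(p_t-p^\star)^2=O\big(t^{-2\eta}+t^{2\eta-1}\log t\big),$$
and summing gives the bound.

(ii) Near time $t$, the runs of constant sign have length $(1+o(1))t^\gamma/(1-\gamma)$. For large $t$, a window of length $4t^\gamma/(1-\gamma)$ contains a complete run of each sign. So the sequence is exciting at scale $\gamma$. Its sign changes at the times $\lceil j^{1/(1-\gamma)}\rceil$, and therefore
$$\mathrm{TV}(\delta)\le1+2\sum_{j\ge1}j^{-\eta/(1-\gamma)}<\infty.$$
Since $\sum_tt^{-2\eta}=\infty$, Theorem 1 applies. ∎

## Appendix B: Proofs of Additional Results

We write $\mathbb E_t$ for conditional expectation given $\mathcal F_t$. The constants $c,C$ do not depend on $M$ or $r$.

### B.1 Proof of Lemma 1

From $2\tilde p_t=\bar p_t+\bar y_t/\hat b_t$ and (2),
$$\begin{aligned}2\hat b_t\hat b_{t+1}(\tilde p_{t+1}-\tilde p_t)&=\frac{\hat b_t\big((\hat b_{t+1}-\hat b_t)d_t+e_{t+1}\big)}{t+1}-\bar y_t(\hat b_{t+1}-\hat b_t)\\&=\frac{e_{t+1}}{J_{t+1}}\left(\frac{\hat b_tJ_t}{t+1}+w_t\bar y_td_t\right)=\frac{w_t\bar y_te_{t+1}}{J_{t+1}}D_t.\end{aligned}$$
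This is (6). The definition of $q_t$ gives
$$q_{t+1}-q_t=\frac{y_{t+1}D_t}{(t+1)\bar y_{t+1}}.$$
When the price constraint is inactive at both times, (1) gives
$$D_{t+1}-D_t=(\tilde p_{t+1}-\tilde p_t)+\Delta_t-(q_{t+1}-q_t).$$
This proves (7). ∎

### B.2 Proof of Lemma 2

We first choose a small constant $\epsilon_1>0$, and then take $C_0$ large.

At a regular time, $\bar y_t\ge a-bp_h-t^{-2/5}\ge c$, and $\bar y_{t+1}=\bar y_t+O(1/t)\ge c$. Thus $q_t,q_{t+1},D_t,D_{t+1}$ are bounded by a constant. Define
$$\kappa_t=\frac{(\bar p_t-2\delta_{t+1})^2}{2\bar y_tJ_t},$$
and define $R_{t+1}$ by the equation in (10). Since $\bar p_t-2\delta_{t+1}\in[p_l,p_h]$, the bounds on $\kappa_t$ hold. Also $|R_{t+1}|\le C$.

*Case 1: $|d_t|>\epsilon_1r$.* Cauchy–Schwarz gives $|\hat b_tJ_t|\le C\sqrt{tM}$. By (5) and (8),
$$|D_t-d_t|\le C\sqrt{M/t}\le\epsilon_1r/2\le|d_t|/2.$$
This gives (9). It also gives $|D_t|\ge\epsilon_1r/2$, so $|R_{t+1}|\le C\le C_0r^{-2}D_t^2$.

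*Case 2: $|d_t|\le\epsilon_1r$.* Now $|\hat p_t-\bar p_t|=|d_t-\delta_{t+1}|\le r/2$, so $\hat p_t$ is an interior maximizer. This forces $\hat b_t>0$. Indeed, fitted revenue is strictly convex if $\hat b_t<0$, and strictly increasing if $\hat b_t=0$. Hence $\hat p_t=\tilde p_t$ and
$$\hat b_t=\frac{\bar y_t}{2\hat p_t-\bar p_t}=\frac{\bar y_t}{\bar p_t-2\delta_{t+1}+2d_t}\in[c,C].$$
By (5) and (8),
$$|D_t-d_t|\le CM/t\le\min(\epsilon_1r,\,t^{-2/5}),$$
which gives (9).

Next, $|e_{t+1}|\le C$, so $|\hat b_{t+1}-\hat b_t|\le C|d_t|$. For small $\epsilon_1$ we get $\hat b_{t+1}\ge\hat b_t/2$, and (6) gives $|\tilde p_{t+1}-\tilde p_t|\le C|D_t|<r/2$. Thus (7) applies. Substitute into it the estimates
$$e_{t+1}=\varepsilon_{t+1}+O(|d_t|+t^{-2/5}),\qquad\frac1{J_{t+1}}=\frac1{J_t}+O(|d_t|),$$
$$\frac1{\hat b_s}=\frac{\bar p_t-2\delta_{t+1}}{\bar y_t}+O(|d_t|)\quad\text{for }s=t,t+1.$$
The multiplier in (7) becomes $1+\kappa_t\varepsilon_{t+1}+O(|d_t|+t^{-2/5})$. Since $|d_t|\le|D_t|+t^{-2/5}$, this proves (10). ∎

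### B.3 Proof of Proposition 1

Put $g=\sigma^2/(C_0M)^2$, $\Lambda=C_0r^{-2}$ and $f_t=t^{-6/5}$. For $x\ge0$ we have $t^{-2/5}x=(\sqrt{f_tx})^{2/3}(x^2)^{1/3}$. Young's inequality therefore gives $L_0=L_0(g,\Lambda)$ such that
$$\Lambda(x^2+t^{-2/5}x)\le\frac g{32}\sqrt{f_tx}+L_0x^2.\tag{16}$$
Set $L=2(L_0+1)/g$ and
$$\Phi_t(x)=|x|+\sqrt{f_t|x|}-Lx^2.$$
Choose $x_0\in(0,1/(6L)]$ and $n_0$ so that (8) holds for $n\ge n_0$ and, for $t\ge n_0$,
$$\Lambda(x_0+t^{-2/5})\le(g/32)^2,\qquad|\Delta_t|\le x_0.$$

Work on the event (11), with $x_1\le x_0$. Let $\tau$ be the first time $t\ge n$ that is not regular or has $|D_t|>x_0$. Fix $n\le t<\tau$, and write $x=|D_t|$ and $U=\kappa_t\varepsilon_{t+1}$. Since $J_t\ge J_*$, we have $|U|\le1/2$. Also $\mathbb E_tU=0$ and $g\le\mathbb E_tU^2\le1/4$. Using (10) and the inequality $\sqrt{1+U}\le1+U/2-U^2/16$, we obtain
$$\begin{aligned}\mathbb E_t|D_{t+1}|&\le x+\Lambda(x^2+t^{-2/5}x)+|\Delta_t|,\\ \mathbb E_t\sqrt{|D_{t+1}|}&\le(1-g/32)\sqrt x+\sqrt{|\Delta_t|},\\ \mathbb E_tD_{t+1}^2&\ge(1+g/2)x^2-3x|\Delta_t|.\end{aligned}$$
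Combine these with (16), $f_{t+1}\le f_t$ and $2\sqrt{f_t|\Delta_t|}\le f_t+|\Delta_t|$. This gives
$$\mathbb E_t\Phi_{t+1}(D_{t+1})\le\Phi_t(D_t)-D_t^2+2|\Delta_t|+f_t.$$
Moreover $|D_{t+1}|\le3x_0$, so $\Phi_{t+1}(D_{t+1})\ge|D_{t+1}|/2$. Optional stopping and Fatou's lemma yield
$$\frac{x_0}2\,\mathbb P\big(\tau<\infty,\ |D_\tau|>x_0\mid\mathcal F_n\big)+\mathbb E_n\sum_{n\le t<\tau}D_t^2\le\Phi_n(D_n)+\sum_{t\ge n}(2|\Delta_t|+f_t).$$
The right side is as small as we wish when $x_1$ is small and $n_0$ is large. We may thus ensure that, with conditional probability at least $3/4$,
$$\sum_{n\le t<\tau}D_t^2\le\frac1{16},\qquad\text{and }|D_\tau|\le x_0\text{ if }\tau<\infty.\tag{17}$$

By Hoeffding's inequality and (11), the conditional probability that $|\bar\varepsilon_t|>t^{-2/5}$ for some $t>n$ is at most
$$\sum_{t>n}2\exp\big(-t^{1/5}/(8K^2)\big).$$
This is below $1/4$ for large $n_0$.

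With conditional probability at least $1/2$, then, (17) holds and the noise condition never fails. On this event, (9) gives $\sum_{n\le t<\tau}d_t^2\le1$ for large $n_0$. If $\tau$ were finite, (2) and (4) would give $J_\tau\le M$ and $|\bar p_\tau-\bar p_n|\le n^{-1/2}\le r$. Time $\tau$ would be regular with $|D_\tau|\le x_0$, contrary to its definition. So $\tau=\infty$. ∎

### B.4 Proof of Proposition 2

The increments $\Delta_t$ have arbitrary signs and can push the gap towards zero. We remove this effect with a deterministic correction. We then apply a convex potential whose width follows the local size of that correction.

Keep $g=\sigma^2/(C_0M)^2$ and $\Lambda=C_0r^{-2}$. Let $\theta\in(0,1)$ be a constant multiple of $g$, fixed in Step 2.

*Step 1: the potential.* For $t\ge n$, define
$$h_t=\sum_{s\ge t}(1+\theta)^{-(s-t+1)}\Delta_s,\qquad Z_t=D_t+h_t.$$
Then $|h_t|\le C/\theta$ and $(1+\theta)h_t=\Delta_t+h_{t+1}$. For $n\le t<\tau$, (10) becomes
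$$Z_{t+1}=Z'_t+R_{t+1},\qquad Z'_t=Z_t+\theta h_t+\kappa_tD_t\varepsilon_{t+1}.$$
Let $m_s=\max(|h_s|,s^{-11/10})$. For $t\ge n-1$, set
$$\omega_t=\max_{s\ge n}\,m_s(1+\theta/16)^{-|s-t|}.$$
For $t\ge n$ we have $m_t\le\omega_t\le C/\theta$. Consecutive values of $\omega_t$ differ by a factor of at most $1+\theta/16$.

For $\omega>0$, put
$$\Psi(z,\omega)=\big(\sqrt{\omega+|z|}-\sqrt\omega\big)^2,\qquad S(z,\omega)=\frac{\sqrt\omega}{(\omega+|z|)^{3/2}}.$$
Then $0\le\Psi\le|z|$. The function $\Psi$ is twice continuously differentiable in $z$, and
$$\Psi_z=\frac z{\omega+|z|+\sqrt{\omega(\omega+|z|)}},\qquad\Psi_{zz}=\frac S2,\qquad0\le-\Psi_\omega\le\frac{z^2S}\omega.$$
Write $S_t=S(Z_t,\omega_t)$, $N_t=|Z_t|+|D_t|$ and $G_t=S_t(Z_t^2+D_t^2)$. Directly from these definitions,
$$G_t\ge cN_t^2/\omega_t\ \text{ if }N_t\le\omega_t,\qquad G_t\ge c\sqrt{\omega_tN_t}\ \text{ if }N_t\ge\omega_t.\tag{18}$$

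*Step 2: the main drift.* Fix $n\le t<\tau$ and drop the subscript $t$. We have $h=Z-D$ and $|h|\le\omega$. We claim that
$$\Psi_z(Z,\omega)\,h\ge S\,(Z^2/4-9D^2).\tag{19}$$
If $|D|\le|Z|/2$, then $Zh\ge Z^2/2$. The denominator of $\Psi_z$ is at most $2(\omega+|Z|)\le2/S$, and (19) follows. If $|D|>|Z|/2$, then $|h|\le3|D|$ and
$$|\Psi_zh|\le S|Z||h|\sqrt{1+|Z|/\omega}\le S|Z|\sqrt{h^2+|h||Z|}\le8SD^2.$$
Since $Z^2/4\le D^2$ in this case, (19) again follows.

Now $|Z'-Z|\le C(\omega+|Z|)$, so $\Psi_{zz}\ge cS$ on the segment from $Z$ to $Z'$. Also $\mathbb E_t(Z'-Z)=\theta h$ and $\mathbb E_t(Z'-Z)^2\ge gD^2$. By Taylor's theorem there is $c_1>0$, independent of $\theta$, such that
$$\mathbb E_t\Psi(Z',\omega)\ge\Psi(Z,\omega)+\theta S(Z^2/4-9D^2)+c_1gSD^2.$$
Decrease $c_1$ if necessary so that $c_1\sigma^2<1$, and take $\theta=c_1g/10$. Then
$$\mathbb E_t\Psi(Z'_t,\omega_t)\ge\Psi(Z_t,\omega_t)+\frac\theta4G_t.\tag{20}$$

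*Step 3: the errors.* First consider the change in width. If $\omega_{t-1}\le\omega\le\omega_t$, then $S(Z_t,\omega)\le(\omega_t/\omega)S_t\le2S_t$. Integrating the bound on $\Psi_\omega$ gives
$$\Psi(Z_t,\omega_t)\ge\Psi(Z_t,\omega_{t-1})-\frac\theta8G_t.\tag{21}$$
This also holds when $\omega_t<\omega_{t-1}$, because $\Psi$ is nonincreasing in $\omega$.

Next, split $R_{t+1}$ into two parts, bounded in absolute value by $\Lambda t^{-2/5}|D_t|$ and $\Lambda D_t^2$. For large $C_1$ we have $\Lambda t^{-2/5}\le1$. Since $|Z'_t|\le CN_t$ and $|\Psi_z|\le\min(1,|z|/\omega)$,
$$|\Psi(Z_{t+1},\omega_t)-\Psi(Z'_t,\omega_t)|\le C\Lambda t^{-2/5}|D_t|\min(1,N_t/\omega_t)+\Lambda D_t^2.$$
If $N_t\le\omega_t$, then (18) gives $|D_t|N_t/\omega_t\le CG_t$. If $N_t\ge\omega_t$, then (18) and $\omega_t\ge t^{-11/10}$ give
$$|D_t|\le\omega_t^{-1/3}\big(\sqrt{\omega_tN_t}\big)^{2/3}(D_t^2)^{1/3}\le Ct^{11/30}(G_t+D_t^2).\tag{22}$$
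In both cases the error is at most $C\Lambda t^{-1/30}(G_t+D_t^2)+\Lambda D_t^2$. Take $C_1$ so large that $C\Lambda n^{-1/30}\le\theta/16$. Together with (20) and (21), this yields
$$\mathbb E_t\Psi(Z_{t+1},\omega_t)\ge\Psi(Z_t,\omega_{t-1})+\frac\theta{16}G_t-2\Lambda D_t^2.\tag{23}$$

*Step 4: summation.* By (2) and (9), $\sum_{n\le t<\tau}D_t^2\le CM$. All the potentials in (23) lie between $0$ and $C/\theta$. Sum (23) up to a bounded truncation of $\tau$, take expectations, and remove the truncation by monotone convergence. This gives
$$\mathbb E\sum_{n\le t<\tau}G_t\le(2M/r)^C.\tag{24}$$

Call $s\ge n$ a *peak* if $\omega_s=m_s$. At a peak $s<\tau$, either $\omega_s=s^{-11/10}$ or $\omega_s=|h_s|\le N_s$. By (18), in both cases
$$m_s\le CG_s+s^{-11/10}.$$
For each $t$, any index $s$ that attains the maximum defining $\omega_t$ is a peak, because
$$\omega_s(1+\theta/16)^{-|s-t|}\le\omega_t=m_s(1+\theta/16)^{-|s-t|}.$$
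Group the times $t<\tau$ by such an index. A peak $s<\tau$ contributes at most $Cm_s/\theta$ to $\sum\omega_t$. The times whose index satisfies $s\ge\tau$ contribute at most $C/\theta^2$ in total. Hence
$$\sum_{n\le t<\tau}\omega_t\le\frac C\theta\sum_{n\le s<\tau}G_s+\frac C{\theta^2}.\tag{25}$$

Finally, $|\Delta_t|\le2|h_t|+|h_{t+1}|\le4\omega_t$. Treating the case $N_t\le\omega_t$ directly and using (22) otherwise, we also have
$$t^{-2/5}|D_t|\le\omega_t+C(G_t+D_t^2).$$
The proposition follows from these two bounds, (9), (24) and (25), after enlarging $C_1$. ∎

### B.5 Proof of Proposition 3

If a block of time yields little information, the fitted price must follow the perturbation with the opposite sign. The estimated slope then makes many upcrossings, and these themselves require information.

Let $n=2^k$, $B=\{n,\dots,2n-1\}$, $\alpha=n^{-\eta}$ and $\Gamma=J_{2n}-J_n$. Then $\sum_{t\in B}d_t^2\le2\Gamma$. All statements below hold almost surely for all large $k$. In particular, the law of the iterated logarithm gives
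$$\max_{t\in B}|\bar\varepsilon_t|=o(\alpha),\qquad\sum_{t\in B}\bar\varepsilon_t^2\le C\log k.\tag{26}$$

*Step 1: the price map.* For $t\in B$ we have $\bar y_t\ge y_0:=(a-bp_h)/2$ and $p_l/2\le\bar p_t\le p_h+p_l/2$. If $\hat b_t\le0$, fitted revenue is convex. Its value at $p_h$ exceeds its value at $p_l$ by
$$(p_h-p_l)\big(\bar y_t-\hat b_t(p_h+p_l-\bar p_t)\big)>0,$$
so $\hat p_t=p_h$. We also have $\hat p_t=p_h$ if $0<\hat b_t\le b_0:=y_0/(2p_h)$. Thus
$$\hat p_t=\psi_t(\hat b_t),\qquad\psi_t(v)=\Pi\left(\frac{\bar p_t}2+\frac{\bar y_t}{2\max(v,b_0)}\right),$$
where $\Pi$ is projection onto $[p_l,p_h]$. This expression is nonincreasing in $v$. It is Lipschitz in $(v,\bar p_t,\bar y_t)$ with a deterministic constant.

*Step 2: a level that the perturbation crosses often.* The block $B$ contains at least $cn^\eta$ disjoint windows of length $\ell=\lceil4An^{1-\eta}\rceil$. Since $\gamma\le1-\eta$, each window contains at least $c\ell n^{-\gamma}$ disjoint excitation intervals. The factor $(t+1)^{-\eta}/\alpha$ lies in $[1/2,1]$ and varies by $o(1)$ over a window. So in each window the numbers $\delta_{t+1}/\alpha$ are bounded by $C$ and have empirical variance at least $c$.

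For $\zeta\in(0,1/4)$, let $x_-$ and $x_+$ be the $\lceil\zeta\ell\rceil$-th smallest and largest of these numbers. Their variance is at most $(x_+-x_-)^2+C\zeta$. Fix $\zeta$ so small that this forces $x_+-x_-\ge3\zeta$. Then some integer $i$ satisfies
$$x_-\le(i-1)\zeta\qquad\text{and}\qquad(i+1)\zeta\le x_+.$$
Only boundedly many values of $i$ are possible, so one value is shared by at least $cn^\eta$ windows. Put $x=i\zeta\alpha$, which is deterministic. Each of these windows has at least $\zeta\ell$ times with $\delta_{t+1}\le x-\zeta\alpha$, and at least $\zeta\ell$ times with $\delta_{t+1}\ge x+\zeta\alpha$.

Define the $\mathcal F_n$-measurable quantities
$$z=\bar p_n-x,\qquad\beta=\frac{\bar y_n}{\bar p_n-2x}.$$
For large $n$, we have $|\beta|\le C$ on every sample path.

*Step 3: little information forces upcrossings.* Suppose that $\Gamma\le\epsilon n\alpha^2$, where $\epsilon>0$ is a small constant. By (4) and (26), for $t\in B$,
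$$|\bar p_t-\bar p_n|+|\bar y_t-\bar y_n|\le C\sqrt\epsilon\,\alpha+o(\alpha).$$
At most $32\epsilon n/\zeta^2$ times in $B$ have $|d_t|>\zeta\alpha/4$. Hence at most $C\epsilon n^\eta$ windows contain $\zeta\ell$ or more such times. For small $\epsilon$, at least $cn^\eta$ of the windows from Step 2 therefore contain times $s,s'$ with
$$|d_s|,|d_{s'}|\le\zeta\alpha/4,\qquad\delta_{s+1}\le x-\zeta\alpha,\qquad\delta_{s'+1}\ge x+\zeta\alpha.$$
Use $\hat p_t=\bar p_t+d_t-\delta_{t+1}$ and Step 1, and decrease $\epsilon$ if necessary. We obtain
$$\psi_n(\hat b_s)\ge z+\zeta\alpha/2,\qquad\psi_n(\hat b_{s'})\le z-\zeta\alpha/2.$$
In particular $z\in(p_l,p_h)$, and so $\psi_n(\beta)=z$. Since $\psi_n$ is nonincreasing and Lipschitz,
$$\hat b_s\le\beta\qquad\text{and}\qquad\hat b_{s'}\ge\beta+c\alpha.$$

This has two consequences. First,
$$|b-\beta|\le CE_k,\qquad\text{where }E_k=\min\Big(1,\max_{t\in B}|\hat b_t-b|\Big).$$
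Second, pairing successive windows shows that $H_t=J_t(\hat b_t-\beta)$ makes at least $cn^\eta$ upcrossings of $[0,c\alpha J_n]$ during $B$.

*Step 4: upcrossings require information.* We use Doob's upcrossing strategy, started at time $n$. Let $\chi_t\in\{0,1\}$ switch on when $H_t\le0$ and switch off when $H_t\ge c\alpha J_n$. It is defined on every sample path and is $\mathcal F_t$-measurable.

In the situation of Step 3, let $m$ be the end of the last upcrossing in $B$. Since $n^\eta\alpha=1$, (3) gives
$$cJ_n\le\sum_{t=n}^{m-1}\chi_t(H_{t+1}-H_t)\le CE_k\Gamma-\sum_{t=n}^{m-1}\chi_tw_td_t\varepsilon_{t+1}+\sum_{t\in B}|d_t\bar\varepsilon_t|.$$

Let $\lambda>0$ be $\mathcal F_n$-measurable. By Hoeffding's lemma,
$$\exp\Big(-\lambda\sum_{t=n}^{m-1}\chi_tw_td_t\varepsilon_{t+1}-\frac{\lambda^2K^2}2\sum_{t=n}^{m-1}d_t^2\Big)$$
is a supermartingale in $m$. The probability that it ever exceeds $k^2$ is at most $k^{-2}$. By Borel–Cantelli, the martingale term above is at most $\lambda K^2\Gamma+2\lambda^{-1}\log k$ for all large $k$. By (26), the last term is at most $\lambda\Gamma+C\lambda^{-1}\log k$. Thus
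$$J_n\le C_2\big((E_k+\lambda)\Gamma+\lambda^{-1}\log k\big),$$
where the deterministic constant $C_2$ does not depend on the choice of $\lambda$. Taking $\lambda=2C_2\log k/J_n$ gives
$$J_n\le C\big(E_k+\log k/J_n\big)\Gamma.$$

Write $L_k=J_{2^k}$. Including the case $\Gamma>\epsilon n\alpha^2$, we have shown that, almost surely for all large $k$,
$$L_{k+1}-L_k\ge\min\left\{\epsilon2^{k(1-2\eta)},\ \frac{cL_k}{E_k+\log k/L_k}\right\}.\tag{27}$$

*Step 5: iteration.* We use (27) three times. Since $L_k\ge J_2$ and $E_k\le1$, it first gives $L_{k+1}-L_k\ge c/\log k$. Hence $\log k/L_k\to0$.

It then gives
$$L_{k+1}\ge\min\{\epsilon2^{k(1-2\eta)},\,(1+c)L_k\}.$$
Put $\rho=\min(1+c,2^{1-2\eta})>1$. This inequality implies $L_{k+1}/\rho^{k+1}\ge\min(\epsilon/\rho,\,L_k/\rho^k)$, so $\liminf_kL_k/\rho^k>0$. Thus $J_t$ grows at least as fast as a positive power of $t$, and (12) gives $E_k\to0$.

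The denominator in (27) now tends to zero. Eventually, therefore,
$$L_{k+1}\ge\min\{\epsilon2^{k(1-2\eta)},\,2L_k\}.$$
The same argument with $\rho=2^{1-2\eta}$ gives $\liminf_kL_k/2^{k(1-2\eta)}>0$. Since $J_t$ is nondecreasing, the proposition follows. ∎
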